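# The complexity of nonmonotone inclusions under two-point quadratic inequalities, via nested extrapolation of proximal steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonicity, Lipschitz continuity, hypomonotonicity and cohypomonotonicity are quadratic inequalities between two points of the graph of an operator. A family of such inequalities determines a closed subset $K$ of the Riemann sphere. We ask how many evaluations of one fixed resolvent, or of the operator itself, are needed to halve the distance to a zero. We assume that the family is known and nondegenerate, and that it makes both the evaluated map and the inverse operator Lipschitz. The answer is governed by the integral

$$T=\int\sup_{z\in K}\frac{2|\operatorname{Im}z|}{|z-t|^2}\,dt$$

over a real arc avoiding $K$. For $m$ inequalities it is $e^T$, up to a factor $C^m$ with $C$ absolute. For an arbitrary family it lies between constant multiples of $e^{T/2}$ and $e^{2T}$, and it is infinite when no such arc exists. The upper bounds are global and hold for nonlinear, nonmonotone operators. The lower bounds concern deterministic methods in infinite dimension and already hold for affine operators.

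We also treat two classes without a Lipschitz inverse. For $L$-Lipschitz, $\rho$-cohypomonotone problems with $\rho L<1$, a relative residual $\varepsilon\le1/4$ costs $\Theta(1/((1-\rho L)\varepsilon))$ evaluations. If the increments of the operator and of its argument merely make an angle at most $\theta\in\,]\pi/2,\pi[$, we obtain a dimension-free polynomial residual rate, with an exponent at least $0.77$ times the best possible one.

**Key words:** Hilbert space, nonmonotone operator, proximal iteration, extrapolation, scaled relative graph, Green function, oracle complexity.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to\mathcal P(H)$ is a set-valued operator, and the problem

$$(\mathcal P)\qquad 0\in A(x)$$

has a nonempty solution set $S$. For maximal monotone $A$, Alvarez and Attouch [2] gave conditions for the weak convergence of

$$x^{k+1}=J^A_{\lambda_k}\big(x^k+\alpha_k(x^k-x^{k-1})\big),\qquad J^A_\lambda=(I+\lambda A)^{-1}.$$

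They ended by asking for inexact versions and for a general theory of the choice of parameters. We take up a broad form of this question. Given what is known about $A$, how should the argument of a fixed resolvent be extrapolated from the past? When does some choice work, and how fast is the best one?

We do not assume monotonicity, and then constant inertia is not enough. If $A$ is multiplication by a small complex number $z$ in the plane, the iteration with constant $\lambda$ and $\alpha\in[0,1[$ has the characteristic root $1-\lambda z/(1-\alpha)+O(z^2)$. It therefore diverges for small $z$ on any ray in the open left half-plane.

Our method acts on pairs $w=(x,g)\in H^2$. Initially, $\Sigma$ is the proximal map that sends an arbitrary pair $\bar w=(\bar x,\bar g)$ to the point of the graph of $A$ with $x+\lambda g=\bar x+\lambda\bar g$.

$(\mathcal A_0)$ Choose an integer $n$ and real $2\times2$ matrices $L_1,\dots,L_{n-1}$.

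$(\mathcal A_1)$ For an input $\bar w$, put $w^1=\Sigma(\bar w)$ and $w^{k+1}=\Sigma\big(\bar w+L_k(w^k-\bar w)\big)$ for $k<n$.

$(\mathcal A_2)$ Take the map $\bar w\mapsto w^n$ as the new $\Sigma$ and return to $(\mathcal A_0)$.

Suppose that $A$ is known to satisfy a nondegenerate family of two-point quadratic inequalities which make $A^{-1}$ and the resolvent Lipschitz. We give explicit parameters for which this scheme halves the distance to the solution, whenever any deterministic method can do so in a number of calls independent of the dimension (cf. Theorem 2.1). For $m$ inequalities its cost is optimal up to a factor $C^m$. For an infinite family its cost is at most a constant times the fourth power of the optimal one. Both comparisons hold even against methods that only have to solve the affine problems of the class. The resolvent may be computed with a relative error, or replaced by evaluations of $A$ when the family makes $A$ Lipschitz.

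For linear equations, the optimal rate is classically given by a Green function [7]. This has been applied to quadratic games and to the local analysis of nonlinear ones [3, 21]. For nonlinear operators, the case of one inequality is understood through the work of Lieder [14], Kim [11], and Park and Ryu [16] on Halpern-type iterations. Cohypomonotonicity [6] and semimonotonicity [8] are again single inequalities, which a linear change of the pair $(x,g)$ turns into monotonicity.

Several inequalities together are conveniently described by the scaled relative graph of Ryu, Hannah and Yin [20], whose hyperbolic geometry is discussed in [17]. Homotopy arguments with these graphs give stability and Lipschitz bounds [5]. Our aim is to determine the computational cost of such a continuation. To our knowledge this was not known for general families.

Two applications concern operators whose inverse need not be Lipschitz.

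- For $L$-Lipschitz, $\rho$-cohypomonotone problems, $O(1/\varepsilon)$ evaluations were known to suffice when $\rho L<1/2$ [13, 4], and also when $\rho L<1$ at the price of a logarithmic factor [1]. Proposition 2.1 finds the exact order in both $\varepsilon$ and $1-\rho L$ for deterministic methods.
- Operators with an obtuse angle bound arise in circuit theory [18] and require infinitely many inequalities. Theorem 2.2 gives a polynomial residual rate for every obtuse angle below $\pi$. Here our upper and lower exponents do not coincide.

Several ingredients have predecessors. The weights in Lemma 2.1 are those of [16]; what matters here is that the lemma accepts and returns the same kind of inexact step, so that it can be nested. Relative errors in proximal methods go back to [22], anchoring is combined with inexact proximal steps in [10], and optimal methods for nonexpansive maps are composed in [25]. The integrand defining $T$ is the trace on the real axis of the Möbius invariant metrics of Ferrand [9] and Kulkarni–Pinkall [12]. Lemma 2.5 adapts Nemirovsky's argument [15].

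Finally, two-point inequalities cannot express that $A$ is a gradient, so the acceleration available in convex minimization lies outside this paper.

## 2 Convergence and complexity

### 2.1 Preliminaries

Write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. The letter $C$ denotes absolute constants.

**Ratios and discs.** Given $w=(x,g)\ne0$, embed the span of $x$ and $g$ isometrically in $\mathbb C$. The *ratio* of $w$ is $g/x\in\widehat{\mathbb C}$. It is defined up to conjugation, which is harmless because we only test its membership in sets symmetric about $\mathbb R$. An invertible real $2\times2$ matrix acting on $w$ acts on its ratio as a real Möbius map. We call this a *change of coordinates*.

A *disc* is the image of the open unit disc under a real Möbius map. A disc $E$ has a hyperbolic density $\sigma_E$ and distance $d_E$, normalized so that $\sigma_E=2/(1-|z|^2)$ for the unit disc. For $t\in E\cap\widehat{\mathbb R}$ and $0<r<1$, put

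$$D_E(t,r)=\{z\in E:\ \tanh(d_E(t,z)/2)\le r\}.$$

**Classes of operators.** Let $\mathcal Q$ be a family of forms

$$Q(x,g)=q_0|x|^2+2q_1\langle x,g\rangle+q_2|g|^2,\qquad q_1^2>q_0q_2.$$

We consider the operators such that

$$Q(w-w')\ge0\qquad\text{for all }w,w'\in\operatorname{gr}A\text{ and }Q\in\mathcal Q.\tag{1}$$

We have $Q(w)<0$ exactly when the ratio of $w$ lies in the disc $E_Q=\{q_0+2q_1\operatorname{Re}z+q_2|z|^2<0\}$. Thus (1) says that the ratios of all nonzero differences $w-w'$ belong to

$$K=\widehat{\mathbb C}\setminus\bigcup_{Q\in\mathcal Q}E_Q.$$

A disc is *admissible* if it does not meet $K$.

Let $K_+$ be the part of $K$ in the closed upper half-plane, including $\infty$. It is convex for the hyperbolic geometry of that half-plane: with two points, it contains the arc joining them on a vertical line or on a circle centered on $\mathbb R$. We always assume that $\mathcal Q$ is *nondegenerate*, meaning that $K_+$ has at least two points.

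**The oracle.** Fix $a\notin K$, equal to $-1/\lambda$ with $\lambda>0$ or to $\infty$. A *call* at $\bar w=(\bar x,\bar g)$ returns

$$x=J^A_\lambda(\bar x+\lambda\bar g),\qquad g=\bar g+(\bar x-x)/\lambda$$

in the first case, and $(\bar x,A\bar x)$ in the second. Let $\mathcal C$ be the class of operators that satisfy (1), have a zero, and for which every call is defined. When $a$ is finite, an *inexact call* may return any $(x,g)\in\operatorname{gr}A$ with

$$|g-\bar g-a(x-\bar x)|\le\tfrac17\operatorname{dist}(a,K)\,|x-\bar x|.\tag{2}$$

A *$D$-step of cost $n$* is a procedure, made of $n$ calls and of linear combinations with fixed coefficients, with the following property. For every $A\in\mathcal C$ and every input $\bar w\in H^2$, it returns $w\in\operatorname{gr}A$ such that $w-\bar w$ is zero or has its ratio in $D$.

**The length $T$.** For $t\in\mathbb R\setminus K$, set

$$K_t=\Big\{\frac1{t-z}:z\in K\Big\},\qquad \tau(t)=\sup_{z\in K}\frac{2|\operatorname{Im}z|}{|z-t|^2}=2\max_{K_t}\operatorname{Im}.$$

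For nonreal $z$, the measure $2|\operatorname{Im}z|\,|z-t|^{-2}dt$ has mass $2\pi$, and it is preserved when a real Möbius map is applied to both $z$ and $t$. Hence $\tau(t)\,dt$ is invariant under changes of coordinates, which we use to treat $t=\infty$.

For $b\in\mathbb R\setminus K$, let $T(a,b)$ be the least value of $\int_J\tau$ over the arcs $J\subset\widehat{\mathbb R}\setminus K$ joining $a$ to $b$, with $T(a,b)=\infty$ if there is none. Two discs that meet also meet on $\widehat{\mathbb R}$. Therefore $T(a,b)<\infty$ exactly when $b$ lies in the component $\Omega$ of $\widehat{\mathbb C}\setminus K$ that contains $a$.

If an admissible disc $E$ contains $t$, then in the variable $\zeta=1/(t-z)$ we have, for some real $c$,

$$E=\{|\zeta-c|>h\},\qquad D_E(t,r)=\{|\zeta-c|\ge h/r\},\qquad \sigma_E(t)=2h\ge\tau(t).\tag{3}$$

**Potential theory.** Let $G(z)$ be the Green function of $\Omega$ with pole $a$, extended by zero outside $\Omega$. Let $\sigma_\Omega$ be the hyperbolic density of $\Omega$. We use the following classical facts [19, 24].

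(F1) Logarithmic capacity is monotone and is not increased by 1-Lipschitz maps. For $0\le y<h$ and $0\le\gamma<\pi/2$,

$$\operatorname{cap}\big([-h,-y]\cup[y,h]\big)=\tfrac12\sqrt{h^2-y^2},\qquad \operatorname{cap}\{|\zeta|=h,\ |\operatorname{Im}\zeta|\ge h\sin\gamma\}=h\sqrt{\cos\gamma}.$$

These sets are the preimages of a segment and of a circular arc under $\zeta\mapsto\zeta^2$.

(F2) (Bernstein–Walsh) If $P$ is rational and its only possible pole is $a$, of order at most $N$, then $|P(z)|\le e^{NG(z)}\max_K|P|$.

(F3) (Myrberg) If $\Phi$ is a universal covering of $\Omega$ by the unit disc, the Green function with pole $\Phi(0)$ equals $\sum_{\Phi(\xi)=z}\log(1/|\xi|)$ at $z$. Keeping one term and letting $z\to\Phi(0)=t$ gives $\sigma_\Omega(t)\ge2\operatorname{cap}K_t$ for real $t\in\Omega$.

### 2.2 Main result

The first lemma specifies the matrices in $(\mathcal A_1)$.

**Lemma 2.1** *Let $E$ be admissible and $t\in E\cap\widehat{\mathbb R}$. Then $n$ applications of a $D_E(t,r)$-step $\Sigma$, at suitably extrapolated inputs, give a $D_E(t,r^n)$-step.*

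**Proof.** Change coordinates so that $E$ is the unit disc and $t=0$. Then $|x-x'|\le|g-g'|$ on the graph, and $\Sigma$ guarantees $|g-\bar g|\le r|x-\bar x|$. Take the input $\bar w$ as the origin of $H^2$ and define

$$w^1=\Sigma(0),\qquad w^{k+1}=\Sigma(\alpha_kx^k,\ r^2\alpha_kg^k),\qquad \alpha_k=\frac{1-r^{2k}}{1-r^{2k+2}}.$$

We claim that $|g^k|\le r^k|x^k|$. This holds for $k=1$. Write $\alpha=\alpha_k$ and $\alpha'=r^2\alpha_k$, so that $1-\alpha=r^{2k}(1-\alpha')$. Expand both sides of

$$|g^{k+1}-\alpha'g^k|^2\le r^2|x^{k+1}-\alpha x^k|^2$$

with the identity $|v-su|^2=(1-s)|v|^2+s|v-u|^2-s(1-s)|u|^2$. This gives

$$\begin{aligned}(1-\alpha')\big(|g^{k+1}|^2-r^{2k+2}|x^{k+1}|^2\big)\le{}&\alpha'\big(|x^{k+1}-x^k|^2-|g^{k+1}-g^k|^2\big)\\&+\alpha'(1-\alpha')\big(|g^k|^2-r^{2k}|x^k|^2\big).\end{aligned}$$

The first term on the right is nonpositive because $E$ is admissible, and the second by induction. $\square$

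Next we find the best disc at each real point. When $\mathcal Q$ is finite, a *vertex* is a point of $K_+\setminus\widehat{\mathbb R}$ lying on two distinct circles $\partial E_Q$.

**Lemma 2.2** *Let $t\in\mathbb R\setminus K$.*

(a) *The supremum defining $\tau(t)$ is attained at a unique point $z(t)\in K_+$, which is nonreal and depends continuously on $t$. If $1/(t-z(t))=c+ih$, the disc $E(t)=\{|\zeta-c|>h\}$ is admissible, and $\sigma_{E(t)}(t)=\tau(t)$.*

(b) *Let $\mathcal Q$ have $m$ elements. There are at most $m$ vertices. If $z(t)$ is not a vertex, then $\partial E(t)$ is the only circle $\partial E_Q$ through $z(t)$. For each vertex $v$, the set $\{t:z(t)=v\}$ consists of at most two closed arcs of $\widehat{\mathbb R}$, possibly reduced to points.*

**Proof.** (a) Let $c+ih$ be a highest point of the compact set $K_t$. Convexity and nondegeneracy give $h>0$. Suppose that $\zeta\in K_t$ has $\operatorname{Im}\zeta\ge0$ and $|\zeta-c|>h$. Then $\operatorname{Re}\zeta\ne c$, say $\operatorname{Re}\zeta>c$. The real center $c'$ of the circle through $c+ih$ and $\zeta$ satisfies

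$$2(c'-c)(\operatorname{Re}\zeta-c)=|\zeta-c|^2-h^2>0.$$

So the arc from $c+ih$ to $\zeta$ starts by rising. This is impossible, since the arc lies in $K_t$. Hence $K_t\subset\{|\zeta-c|\le h\}$, which proves admissibility and uniqueness. Continuity follows from uniqueness and compactness, and $\sigma_{E(t)}(t)=\tau(t)$ follows from (3).

(b) Each set $K_+\cap\partial E_Q$ is convex. A vertex on it is one of its endpoints, because another circle crosses it transversally there. Thus each circle carries at most two vertices, while each vertex lies on at least two circles. There are therefore at most $m$ vertices.

The point $z(t)$ belongs to $\partial K$, hence to some $\partial E_Q$. If it is not a vertex, $K$ contains an arc of this circle on both sides of $z(t)$. In the variable $\zeta$, that arc is highest at $c+ih$, so the circle is $\{|\zeta-c|=h\}$.

Finally, $\partial E(t)$ is perpendicular at $z(t)$ to the geodesic ray from $z(t)$ to $t$. By (a) and convexity, $z(t)=v$ exactly when the ray from $v$ to $t$ makes an angle at least $\pi/2$ with every geodesic segment from $v$ into $K_+$. These directions form a closed convex cone in a plane, which meets the unit circle in at most two arcs. $\square$

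We can now carry a step along the real axis from $a$ to another point.

**Lemma 2.3** *Let $T=T(a,b)<\infty$. There are an admissible disc $E\ni b$ and a $D_E(b,1/7)$-step of cost at most $27e^{2T}$. If $\mathcal Q$ has $m$ elements, there is also one of cost at most $C^me^T$. The calls may be inexact in the sense of (2).*

**Proof.** One call is a $D_{E_0}(a,1/7)$-step. Here $E_0=\{|z-a|<\operatorname{dist}(a,K)\}$ if $a$ is finite, and $E_0$ is any admissible disc containing $a$ otherwise.

*One link.* Suppose that a $D_E(t,1/7)$-step is available, with $E$ admissible. Let $E'$ be an admissible disc containing $t$ and $t'\in\widehat{\mathbb R}$, with $\sigma_{E'}(t)\le2\tau(t)$. Put $\ell=d_{E'}(t,t')$. We claim that $\lceil3e^\ell\rceil$ applications of the step give a $D_{E'}(t',1/7)$-step.

Describe $E$ and $E'$ as in (3), with parameters $(c,h)$ and $(c',h')$. Then $h'\le2h$. Both complements contain $K_t$, so $|c-c'|\le3h$. Thus $|\zeta-c|\ge7h$ implies $|\zeta-c'|\ge2h'$. The set $D_{E'}(t,1/2)$ has hyperbolic radius $\log3$, and therefore

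$$D_E(t,1/7)\subset D_{E'}(t,1/2)\subset D_{E'}(t',r),\qquad r=\frac{3e^\ell-1}{3e^\ell+1}\le\exp\Big(-\frac2{3e^\ell}\Big).$$

For $n\ge3e^\ell$ we have $r^n\le e^{-2}<1/7$. The claim follows from Lemma 2.1.

*An arbitrary interval.* Take first an interval of $\tau$-length at most $9/5$, with midpoint $t_0$ for this length. By Lemma 2.2(a), we can choose coordinates in which $t_0=0$, $E(t_0)$ is the unit disc and $i\in K$. Then $\tau(t)\ge2/(1+t^2)$.

Since $2\arctan(1/2)>9/10$, the interval lies in $[-1/2,1/2]$. There $\sigma_{E(t_0)}\le\frac53\tau$, and distances in $E(t_0)$ are at most $\log9$. So one link crosses the interval and multiplies the cost by at most $27$.

After subdivision, an interval of $\tau$-length $s$ multiplies the cost by at most

$$27^{1+5s/9}\le27e^{2s}.\tag{4}$$

This proves the first assertion.

*Finitely many inequalities.* Let $J$ be an arc realizing $T$, and let $V$ be the set of $t\in J$ for which $z(t)$ is a vertex. By Lemma 2.2(b), $V$ consists of at most $4m$ closed intervals. Moreover $\int_V\tau\le2\pi m$. We cross these intervals using (4).

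On each of the at most $4m+1$ intervals of $J\setminus V$, the disc $E(t)$ is constant, by Lemma 2.2(b) and the continuity of $z(t)$. Its density equals the continuous function $\tau$ on the interval. Hence the disc contains the endpoints, and the equality holds there too. One link crosses such an interval, with a factor $\lceil3e^s\rceil\le4e^s$, where $s$ is its $\tau$-length.

The total cost is at most $27^{4m}4^{4m+1}e^{T+2\pi m}$. $\square$

Two more lemmas are needed for the lower bound.

**Lemma 2.4** *Let $T=T(a,b)<\infty$. Then $\min\{G(b),1\}\le6e^{2\pi-T/2}$. If $\mathcal Q$ has $m$ elements, then also $\min\{G(b),1\}\le6e^{2\pi m-T}$.*

**Proof.** Let $J$ be a real arc from $a$ to $b$ in $\Omega$ of least $\sigma_\Omega$-length, and call this length $d$. We first show that

$$\min\{G(b),1\}\le6e^{-d}.\tag{5}$$

The domain $\Omega$ is a union of discs, so the upper half of its complement is convex, and hence connected.

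If the complement meets $\widehat{\mathbb R}$, then $\Omega$ is simply connected. Its real part is a geodesic by symmetry, and $G(b)=\log\coth(d/2)$.

Otherwise $\Omega$ is an annulus, and $\widehat{\mathbb R}$ is its closed geodesic, of some length $\ell\ge2d$. By (F3), $G(b)=\sum_{j\in\mathbb Z}\log\coth(|d+j\ell|/2)$.

In both cases, when $d\ge1$,

$$G(b)\le2\sum_{j\ge0}\log\coth\frac{(2j+1)d}2\le\frac{4e^{-d}}{(1-e^{-2})^2}\le6e^{-d}.$$

For $d<1$, inequality (5) is trivial. It remains to compare $d$ with $T$. Below, $c$ and $h=\tau(t)/2$ are as in Lemma 2.2(a).

*Finite families.* Let $y$ be the largest value of $\operatorname{Im}(1/(t-v))$ over the vertices $v$, with $y=0$ if there is no vertex. If $y<h$, then $z(t)$ is not a vertex. The arc of $K_+\cap\partial E(t)$ through $z(t)$ can end only at vertices or on $\widehat{\mathbb R}$, so

$$K_t\supset\{|\zeta-c|=h,\ |\operatorname{Im}\zeta|\ge y\}.$$

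By (F1) and $\sqrt{\cos\gamma}\ge1-\sin\gamma$, we have $\operatorname{cap}K_t\ge h-y$. This also holds when $y=h$. Now (F3) gives

$$\tau(t)\le\sigma_\Omega(t)+\sum_v\frac{2\operatorname{Im}v}{|v-t|^2}.$$

Integrating over $J$ yields $T\le d+2\pi m$.

*Arbitrary families.* Let $\omega\in\,]0,\infty]$ be the diameter of $K_+\setminus\widehat{\mathbb R}$ in the hyperbolic upper half-plane, and take $0<s<\omega/2$. Some $\zeta\in K_t$, of height $y>0$, is at distance at least $s$ from $c+ih$. Since $|\zeta-c|\le h$,

$$\cosh s\le\frac{|\zeta-c|^2+h^2}{2yh}\le\frac hy.$$

By connectedness, the projection of $K_t$ on the imaginary axis contains $\pm i[h/\cosh s,h]$. Apply (F1) and (F3), and let $s\to\omega/2$. We obtain $2\sigma_\Omega\ge\tau\tanh(\omega/2)$.

If $\omega=\infty$, it follows that $T\le2d$. Otherwise fix $v\in K_+$. Harnack's inequality for the Poisson kernel gives $\tau(t)\le2e^\omega\operatorname{Im}v/|v-t|^2$. Hence

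$$\tau(t)-2\sigma_\Omega(t)\le2e^{-\omega}\tau(t)\le\frac{4\operatorname{Im}v}{|v-t|^2},$$

and $T\le2d+4\pi$. Both assertions now follow from (5). $\square$

A *deterministic method* receives $x^0$ and chooses each query, and its output $\hat x$, as an arbitrary function of the previous answers. No linear span condition is imposed. When $0\notin K$, each $A\in\mathcal C$ has a unique zero $x^*$.

**Lemma 2.5** *Let $\dim H=\infty$, $0\notin K$ and $0<\varepsilon<e^{-NG(0)}$. For every deterministic method making $N$ calls from $x^0=0$, there is a continuous affine $A\in\mathcal C$ with $|\hat x-x^*|>\varepsilon|x^0-x^*|>0$.*

**Proof.** Put $M(z)=1/(z-a)$, or $M(z)=z$ if $a=\infty$. Let $\Pi$ be the set of polynomials in $M(z)$ of degree at most $N$ that equal $1$ at $z=0$. By (F2), $\max_K|P|\ge e^{-NG(0)}$ for every $P\in\Pi$.

There is a finite set $K'\subset K\cap\mathbb C$ with $\min_\Pi\max_{K'}|P|>\varepsilon$. Indeed, take increasing finite sets whose union is dense in $K$. If each admitted a $P$ bounded there by $\varepsilon$, a subsequence would converge in the finite-dimensional space $\Pi$, and its limit would contradict (F2). The minimax theorem then provides a probability $\nu$ on $K'$ with

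$$\inf_{P\in\Pi}\int|P|^2\,d\nu>\varepsilon^2.\tag{6}$$

Form the real Hilbert space $\mathcal H=L^2(\nu;\mathbb C)\oplus H_1$, where $H_1$ is a complex Hilbert space of the same infinite dimension as $H$. Let $Z$ act by multiplication by $z$ on the first summand, and by a fixed element of $K'$ on the second. Let $e$ be the constant function $1$ in the first summand. The operator $x\mapsto Z(x-e)$ satisfies (1), because $K'\subset K$.

A call for this operator amounts to evaluating

$$r\mapsto M(Z)r+f,$$

where $f$ is a real multiple of $(M(Z)-M(0))e$. Let $V_k$ be the real span of the vectors $M(Z)^jf$ with $j<k$. By (6), $\operatorname{dist}(e,V_N)>\varepsilon$.

We construct an isometry $U:\mathcal H\to H$ while the method runs. After $k$ calls, $U$ is defined on $V_k\oplus Y_k$, where $Y_k\subset H_1$ is a finite-dimensional complex subspace. Given the next query $r$, enlarge $Y_k$ to $Y_{k+1}$ and extend $U$ so that $r\in U(V_k\oplus Y_{k+1})$. Then $M(Z)U^{-1}r+f$ belongs to $V_{k+1}\oplus Y_{k+1}$. Extend $U$ to that space and return the image of this vector.

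At the end, arrange in the same way that $\hat x\in U(V_N\oplus Y_{N+1})$, and extend $U$ to an isometry onto $H$. All the answers agree with $Ax=UZ(U^{-1}x-e)$. Its zero $x^*=Ue$ has norm $1$, and $|\hat x-x^*|\ge\operatorname{dist}(e,V_N)>\varepsilon$. $\square$

**Theorem 2.1** *Let $\mathcal Q$ be nondegenerate, let $a,0\notin K$, and put $T=T(a,0)$.*

(i) *If $T<\infty$, a scheme $(\mathcal A_0)$–$(\mathcal A_2)$ depending only on $\mathcal Q$ and $a$ finds, for every $A\in\mathcal C$ and $x^0\in H$, a point $\hat x$ with*

$$|\hat x-x^*|\le\tfrac16|x^0-x^*|$$

*in at most $27e^{2T}$ calls. If $\mathcal Q$ has $m$ elements, $C^me^T$ calls suffice. The calls may be inexact in the sense of (2).*

(ii) *Let $\dim H=\infty$. A deterministic method that guarantees $|\hat x-x^*|\le\frac12|x^0-x^*|$ for all affine $A\in\mathcal C$ needs at least $C^{-1}e^{T/2}$ calls. If $\mathcal Q$ has $m$ elements, it needs at least $C^{-m}e^T$ calls. If $T=\infty$, no fixed number of calls guarantees any contraction factor below $1$.*

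**Proof.** (i) Apply the step of Lemma 2.3, with $b=0$, to the input $(x^0,0)$, and let $(x,g)$ be the result. Write the final disc as $E=\{|1/z-c|>h\}$. The step and the admissibility of $E$ give

$$|x-x^0-cg|\ge7h|g|,\qquad |x-x^*-cg|\le h|g|.$$

With $\hat x=x-cg$, we get $|x^0-x^*|\ge6h|g|\ge6|\hat x-x^*|$.

(ii) By Lemma 2.5, halving the distance in $N$ calls requires $NG(0)\ge\log2$. In particular $N\ge1$, so $N\ge\log2/\min\{G(0),1\}$. Lemma 2.4 gives the two bounds. If $T=\infty$, then $G(0)=0$, and Lemma 2.5 applies to every $\varepsilon<1$. $\square$

Restarting from $\hat x$ gives strong convergence at a linear rate. For $m$ inequalities, a relative error $\varepsilon\le1/2$ thus costs at most $C^me^T\log(1/\varepsilon)$ calls. If $T\ge2\pi m+2$, Lemmas 2.4 and 2.5 show that $C^{-m}e^T\log(1/\varepsilon)$ calls are necessary in the setting of (ii). The scheme has $O(m)$ levels and stores $O(m)$ vectors.

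### 2.3 Operators without a Lipschitz inverse

When $0\in K$, we look for $(x,g)\in\operatorname{gr}A$ with a small residual $|g|$. Put $R=\operatorname{dist}(x^0,S)$.

Suppose that $A=B+F$, where $B$ is maximal monotone and $F:H\to H$ is $L$-Lipschitz. As in Tseng's method [23], we can replace a call by

$$x=J^B_\lambda(\bar x+\lambda\bar g-\lambda F\bar x),\qquad g=\bar g+(\bar x-x)/\lambda+Fx-F\bar x.\tag{7}$$

Then $g\in A(x)$ and $|g-\bar g+(x-\bar x)/\lambda|\le L|x-\bar x|$.

**Proposition 2.1** *Let $A=B+F$ be as above, with $S\ne\emptyset$. Assume that, for some $\rho\ge0$,*

$$\langle g-g',x-x'\rangle\ge-\rho|g-g'|^2\qquad\text{on }\operatorname{gr}A.$$

*Let $0<\varepsilon\le1/4$. If $\rho L<1$, a point of the graph with $|g|\le\varepsilon LR$ can be found with at most*

$$\frac{C}{(1-\rho L)\varepsilon}$$

*evaluations of $F$ and of $J^B_{1/(8L)}$. If $\dim H=\infty$, every deterministic method needs at least $1/(C(1-\rho L)\varepsilon)$ evaluations in the worst case, even for $B=0$ and $F$ affine; and for $\rho L\ge1$ no fixed number suffices.*

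**Proof.** Normalize $L=1$.

*Upper bound.* We may increase $\rho$ so that $\rho\ge1/2$, since this changes $1-\rho$ by at most a factor $2$. The operator also satisfies $\langle g-g',x-x'\rangle\ge-|x-x'|^2$. We use these two inequalities, for which

$$K=\{\operatorname{Re}z\ge-1,\ \operatorname{Re}z+\rho|z|^2\ge0\}\cup\{\infty\}.$$

With $a=-8$, formula (7) satisfies (2). Put $b=-3\varepsilon/8$ and $\omega=\sqrt{1-\rho}$.

The half-plane $\operatorname{Re}z<-1$ and the disc with diameter $[-1,0]$ are admissible. So is the disc $|z+1|<\omega$. Indeed, $\omega^2\le1/\rho-1$, so its points with $\operatorname{Re}z\ge-1$ satisfy

$$\operatorname{Re}z+\rho|z|^2<(1-2\rho)(1+\operatorname{Re}z)\le0.$$

Split $[a,b]$ at $-1\pm\omega/2$. By (3), we may bound $\tau$ on the three pieces by the densities of the half-plane, the small disc and the disc with diameter $[-1,0]$, respectively. This gives

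$$T(a,b)\le\log\frac{14}\omega+\log9+\log\frac2{\omega|b|}=\log\frac{672}{(1-\rho)\varepsilon}.$$

Apply the step of Lemma 2.3 to $(x^0,0)$, and write its final disc as $\{|1/(z-b)-c|>h\}$. For $x^*\in S$, set

$$p=x-x^0,\qquad u=g-bp,\qquad p^*=x^*-x^0,\qquad u^*=-bp^*.$$

The step, admissibility and $0\in K$ give, in this order,

$$|p-cu|\ge7h|u|,\qquad |p-p^*-c(u-u^*)|\le h|u-u^*|,\qquad |p^*-cu^*|\le h|u^*|.$$

Hence $|u|\le|u^*|/3$. Moreover $u-u^*=g-b(x-x^*)$ and $\operatorname{dist}(b,K)=|b|$, so $|b|\,|x-x^*|\le|u-u^*|$. Therefore

$$|g|\le2|u-u^*|\le\tfrac83|b|\,|p^*|=\varepsilon|x^0-x^*|.$$

Taking the infimum over $x^*\in S$ proves the upper bound.

*Lower bound.* Take $B=0$ and $a=\infty$. Use three inequalities: the Lipschitz bound, cohypomonotonicity, and $|g-g'|\ge2\varepsilon|x-x'|$. On this class, a residual at most $\varepsilon R$ implies $|\hat x-x^*|\le R/2$, so Theorem 2.1(ii) applies.

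In the coordinate $\zeta=1/z$,

$$K=\{1\le|\zeta|\le1/(2\varepsilon),\ \operatorname{Re}\zeta\ge-\rho\},$$

and the arc must join $0$ to $\infty$. The positive axis is blocked. If $\rho\ge1$, so is the negative axis, and $T=\infty$.

For $\rho<1$, put $y=\sqrt{1-\rho^2}$. We bound $\tau$ from below on two intervals.

- For $-\rho/(1+y)\le t\le0$, the point of the unit circle with real part $2t/(1+t^2)$ lies in $K$. It gives $\tau(t)\ge2/(1-t^2)$.
- For $t=-\rho-s$ with $y\le s\le1/(4\varepsilon)$, the point $-\rho+is$ lies in $K$. It gives $\tau(t)\ge1/s$.

Consequently,

$$T\ge\log\frac{1+\rho}y+\log\frac1{4\varepsilon y}=\log\frac1{4(1-\rho)\varepsilon}.\qquad\square$$

Finally, let $\pi/2<\theta<\pi$ and consider the condition

$$\langle g-g',x-x'\rangle\ge\cos\theta\,|g-g'|\,|x-x'|\qquad\text{on }\operatorname{gr}A.\tag{8}$$

It corresponds to $K=\{|\arg z|\le\theta\}\cup\{0,\infty\}$. Equivalently, every resolvent of $A$ is $(1/\sin\theta)$-Lipschitz on its domain. By the triangle inequality for angles, (8) holds with $\theta=\pi/2+\arccos(\mu/L)$ for the composition, in either order, of a monotone operator and a $\mu$-strongly monotone, $L$-Lipschitz map with $\mu<L$. The method below does not need to know such a factorization.

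**Theorem 2.2** *Let $\pi/2<\theta<\pi$ and $\lambda>0$, and put*

$$\beta=\frac4{\log2}\operatorname{artanh}\Big((3-2\sqrt2)\cot\frac\theta2\Big),\qquad \beta^*=2-\frac{2\theta}\pi.$$

(i) *Suppose that $A$ satisfies (8), that $S\neq\emptyset$ and that $J^A_\lambda$ is defined everywhere. For each $N\ge2$, a scheme $(\mathcal A_0)$–$(\mathcal A_2)$ with at most $N$ evaluations of $J^A_\lambda$ finds $(x,g)\in\operatorname{gr}A$ with*

$$|g|\le\frac{C_\theta R}{\lambda N^\beta},$$

*where $C_\theta$ depends only on $\theta$. If $A=B+F$ satisfies (8) and has a zero, $N$ uses of (7) with a suitable step give $|g|\le C_\theta LR/N^\beta$.*

(ii) *Let $\dim H=\infty$. For each deterministic method making $N\ge1$ evaluations of $J^A_\lambda$, there are a starting point and an affine $A$ satisfying (8) with*

$$|A\hat x|\ge\frac{R\sin\theta}{8\lambda N^{\beta^*}}>0.$$

*Moreover $\beta\ge0.77\,\beta^*$, and both exponents tend to $1$ as $\theta\downarrow\pi/2$.*

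**Proof.** (i) Let $\eta=\tan(\theta/2-\pi/4)\in\,]0,1[$, so that $\cos\theta=-2\eta/(1+\eta^2)$. For $s>0$, use the coordinates

$$X=x+\eta g/s,\qquad Y=g+s\eta x.$$

The graph is monotone in these coordinates. Indeed, by (8), its differences satisfy

$$\langle\Delta Y,\Delta X\rangle=(1+\eta^2)\langle\Delta g,\Delta x\rangle+\eta\big(s|\Delta x|^2+|\Delta g|^2/s\big)\ge0.$$

Suppose that a step $\Sigma$ guarantees $\langle Y,X+\Lambda Y\rangle\le0$, where $(X,Y)$ is measured from its input. Taking the input as the origin, set

$$(X_1,Y_1)=\Sigma(0),\qquad (X_2,Y_2)=\Sigma\big(\tfrac12X_1-\Lambda Y_1,\ \tfrac12Y_1\big).$$

Let $(X',Y')$ be the second output minus the second input. Expansion gives

$$\begin{aligned}\langle Y_2,X_2+2\Lambda Y_2\rangle={}&\tfrac12\langle Y_1,X_1+\Lambda Y_1\rangle+2\langle Y',X'+\Lambda Y'\rangle\\&-\langle Y_2-Y_1,X_2-X_1\rangle\ \le\ 0.\end{aligned}$$

Thus two applications double $\Lambda$.

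Put $k=(\sqrt2+\eta)/(1+\sqrt2\eta)$, so that $1<k<1/\eta$. Write $D[u,v]$ for the closed disc with diameter $[u,v]$. In the original coordinates, the guarantee with $\Lambda=1/(\sqrt2s)$ is that of a $D[-sk,-s\eta]$-step. The guarantee with $2\Lambda$ is that of a $D[-s/k,-s\eta]$-step.

Take $s_j=s_0k^{-2j}$ with $s_0k=1/\lambda$. One call is a $D[-s_0k,-s_0\eta]$-step, and

$$D[-s_j/k,-s_j\eta]\subset D[-s_{j+1}k,-s_{j+1}\eta].$$

By induction, $2^{j+1}$ calls give a $D[-s_j/k,-s_j\eta]$-step. Apply it to $(x^0,0)$ and put $p=x-x^0$. Then $|g|\le(s_j/k)|p|$.

The last disc has center $-c<0$ and radius $\kappa c$, where

$$\kappa=\frac{1-k\eta}{1+k\eta}<\frac{1-\eta^2}{1+\eta^2}=\sin\theta.$$

For $x^*\in S$ and $p^*=x^*-x^0$, the step and (8) give

$$|g+cp|\le\kappa c|p|,\qquad |g+c(p-p^*)|\ge c\sin\theta\,|p-p^*|.$$

Hence $|p|\le2R/(\sin\theta-\kappa)$. Since $(k-1)/(k+1)=(3-2\sqrt2)\cot(\theta/2)$, we have $k^2=2^\beta$, and so $s_j/k=2^{-(j+1)\beta}/\lambda$. It remains to choose the largest $j$ with $2^{j+1}\le N$.

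For $A=B+F$, formula (7) with $1/\lambda=L(k+\eta)/(k-\eta)$ is a $D[-s_0k,-s_0\eta]$-step for $s_0=2L/(k-\eta)$. The same argument applies from this $s_0$.

(ii) Let $\varepsilon=(2N)^{-\beta^*}/\lambda$, and consider the smaller class whose set is $\varepsilon+K\subset K$. The map $z\mapsto(\varepsilon-z)^{1/\beta^*}$ sends the complement of this set conformally onto the right half-plane. Therefore

$$G(0)=2\operatorname{artanh}\Big[\Big(\frac{\varepsilon}{\varepsilon+1/\lambda}\Big)^{1/\beta^*}\Big]\le2\operatorname{artanh}\frac1{2N}\le\frac{\log3}N.$$

Lemma 2.5 provides an affine operator of this class with $|\hat x-x^*|>R/4$. Since $\operatorname{dist}(0,\varepsilon+K)=\varepsilon\sin\theta$ and $\beta^*<1$, the stated bound follows.

Lastly, $\beta\ge0.99\cot(\theta/2)$, whereas $\beta^*=\frac4\pi\arctan(\cot(\theta/2))\le\frac4\pi\cot(\theta/2)$. Both formulas take the value $1$ at $\theta=\pi/2$. $\square$

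Some questions remain open. We do not know whether the ratio between the nonlinear and the affine complexity must grow with the number of inequalities, nor where in $[\beta,\beta^*]$ the optimal exponent for (8) lies. It would also be useful to attain these bounds without knowing the inequalities in advance.
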